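# Support Detection with Line Search Is Oracle-Optimal for Finding Sparse KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many convex subproblems must be solved to find a fixed point of hard thresholding with $T$ active variables and step size $\tau$, for a 1-smooth loss with condition number $\kappa$. The SDARL algorithm of Li, Jiao, Lu and Kang stops at such a point. For $1/2<\tau<1$, we prove that every randomized algorithm needs $\Omega(\kappa T/(1-\tau))$ oracle calls, even if one call exactly minimizes the loss plus an arbitrary convex function. This holds when $\kappa\ge2$, the ratio $\kappa/(1-\tau)$ is large, $T$ is at least doubly logarithmic in this ratio, and the dimension $p$ is polynomially large. SDARL attains the bound, so it cannot be accelerated in any of the three parameters. When $\tau=1$, or when $\kappa$ is unrestricted, the number of calls can be exponential in $p$. In contrast, the $\ell_0$-penalized KKT system can be solved with $1+p/(1-\tau)$ calls for every $\kappa$.

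**Key words.** High-dimensional data analysis, $\ell_0$ penalty, hard thresholding, line search, oracle complexity, lower bound.

## 1 Introduction

When a model has more variables than observations, it is usually fitted under a sparsity assumption. The most direct formulation is
$$\min_{\beta\in\mathbb R^p}F(\beta)+\lambda\|\beta\|_0,\tag{1.1}$$
or its constrained form with $\|\beta\|_0\le T$, where $F$ is a smooth convex loss. Best subset selection is NP-hard (Natarajan, 1995), so practical methods aim at a necessary optimality condition:
$$\beta\in H_T\big(\beta-\tau\nabla F(\beta)\big).\tag{1.2}$$
Here $H_T$ keeps $T$ entries of largest magnitude and $\tau>0$ is a step size. Beck and Eldar (2013) call this $L$-stationarity, with $L=1/\tau$. It is the fixed point equation of iterative hard thresholding (Blumensath and Davies, 2009), hard thresholding pursuit (Foucart, 2011; Yuan et al., 2018), and support detection and root finding (Huang et al., 2018).

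Li et al. (2021) added a backtracking line search to the last of these methods and called the result SDARL. Let $m$ be the restricted strong convexity constant, $\sigma$ the line search constant and $\tau^k$ the accepted step. For a target $\beta^*$ with $K\le T$ nonzero entries, their analysis rests on the inequality
$$F(\beta^{k+1})-F(\beta^*)\le\Big(1-\frac{2\sigma\tau^km}{K+1}\Big)\big[F(\beta^k)-F(\beta^*)\big],\tag{1.3}$$
which holds until the algorithm stops at a solution of (1.2). It needs no restriction on the condition number $\kappa$, but its time scale is $\kappa K/\sigma$. Unconstrained convex minimization has time scale $\sqrt\kappa$, with no sparsity factor. One might therefore expect a better analysis, or a better algorithm, to reach (1.2) much sooner.

Earlier work does not decide this. The iteration counts of Bouchot et al. (2016) and Shen and Li (2017) assume restricted isometry or an enlarged support. The accelerated schemes of Alcantara and Lee (2022) improve the local rate. Known lower bounds in sparse optimization concern the quality of the solution. Liu and Barber (2020) and Axiotis and Sviridenko (2022) exhibit poor fixed points at sparsity of order $\kappa^2K$. Lin et al. (2026) show, under a small-set expansion hypothesis, that matching the best $K$-sparse loss with $O(K\kappa^{1-\gamma})$ variables is hard. These results do not apply when any fixed point is acceptable. The lower bounds for stationary points of Vavasis (1993), Carmon et al. (2020) and Hollender and Zampetakis (2023) use nonconvex losses. We know of no earlier lower bound for solving (1.2) with a convex loss.

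### 1.1 Contribution

We determine the oracle complexity of (1.2). With the smoothness constant scaled to 1, it is
$$\Theta\Big(\frac{\kappa T}{1-\tau}\Big)$$
in the range of Corollary 3.1. The main result is the lower bound. It allows randomization, dense queries, and the exact solution of any convex subproblem at unit cost. A short argument shows that SDARL matches it.

The same construction has three further consequences.

- The factor in (1.3) is sharp over a whole run of SDARL.
- Already for $T=3$, order $\kappa^{3/4}$ calls are needed, which rules out a $\sqrt\kappa$ rate.
- At $\tau=1$, or with $\kappa$ unrestricted, a fixed power of the cost of exhaustive search is needed. This separates (1.2) exponentially from the KKT system of (1.1).

Our proof uses three known ideas. Hiding a long descent path goes back to Aldous (1983) and Vavasis (1993). Revealing one link of a chain per query follows Nemirovski and Yudin (1983), Woodworth and Srebro (2016) and Carmon et al. (2020). Building a smooth strongly convex function by conjugation is as in Taylor et al. (2017). The new part is a strongly convex loss whose path has the largest possible length and stays hidden from all convex subproblems.

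### 1.2 Notation

We write $[p]=\{1,\dots,p\}$ and $a_+=\max\{a,0\}$, and we assume $1\le T<p$. The norm $\|\cdot\|$ is Euclidean. The all-ones vector is $\mathbf 1$, the indicator vector of $W\subseteq[p]$ is $\mathbf 1_W$, and $z(W)=\sum_{j\in W}z_j$. The vector $\beta|_{\mathcal A}$ equals $\beta$ on $\mathcal A$ and zero elsewhere. We put $d(\beta)=-\nabla F(\beta)$, and $\beta(\mathcal A)$ is the minimizer of $F$ among vectors supported in $\mathcal A$.

### 1.3 Organization

Section 2 recalls SDARL, defines the oracle and constructs the hard losses. Section 3 states the complexity bounds. Section 4 works through a small instance, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Methodology

### 2.1 The KKT system and SDARL algorithm

**Assumption 2.1.** The loss $F$ is differentiable and, for all $\beta,\beta'\in\mathbb R^p$,
$$\frac1{2\kappa}\|\beta'-\beta\|^2\le F(\beta')-F(\beta)-\langle\nabla F(\beta),\beta'-\beta\rangle\le\frac12\|\beta'-\beta\|^2 .$$

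For a loss with smoothness constant $M$, divide $F$ by $M$ and read $\tau M$ for $\tau$. Assumption 2.1 implies restricted strong convexity and smoothness at every sparsity level. Our lower bounds therefore also apply to the class studied by Li et al. (2021).

We call $\beta$ a *$(T,\tau)$-KKT point* if there is a set $\mathcal A$ of size $T$ such that, with $d=d(\beta)$,
$$\beta_{\mathcal A^c}=0,\qquad d_{\mathcal A}=0,\qquad \min_{i\in\mathcal A}|\beta_i|\ge\tau\max_{j\notin\mathcal A}|d_j|.\tag{2.1}$$
This is equivalent to (1.2) (Beck and Eldar, 2013, Lemma 2.2). The condition becomes stronger as $\tau$ grows.

> **SDARL Algorithm** (Li et al., 2021)
>
> **Step 0.** Fix $\nu\in(0,1)$, $\sigma\in(0,1/2)$ and $\beta^0$. Let $\mathcal A^0$ index the $T$ largest entries of $|\beta^0+d(\beta^0)|$. Set $k=1$.
>
> **Step 1.** Set $\beta^k=\beta(\mathcal A^{k-1})$ and $d^k=d(\beta^k)$.
>
> **Step 2.** For $s=1,\nu,\nu^2,\dots$, let $\mathcal A$ index the $T$ largest entries of $|\beta^k+sd^k|$. Let $(\tau^k,\mathcal A^k)$ be the first pair $(s,\mathcal A)$ with
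> $$F\big((\beta^k+sd^k)|_{\mathcal A}\big)\le F(\beta^k)-\sigma s\|d^k_{\mathcal A\setminus\mathcal A^{k-1}}\|^2 .$$
>
> **Step 3.** If $\mathcal A^k=\mathcal A^{k-1}$, return $\beta^k$. Otherwise increase $k$ and go to Step 1.

We break ties first in favor of the current active set and then in favor of smaller indices.

### 2.2 The oracle model

A query is a closed proper convex function $\psi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$. The oracle returns
$$\beta_\psi=\arg\min_\beta\{F(\beta)+\psi(\beta)\}$$
and the germ of $F$ at $\beta_\psi$. In particular, it returns the value, the gradient and all higher derivatives that exist there. One call can therefore evaluate $F$ at any point, compute $\beta(\mathcal A)$ for a set of any size, take a proximal step, or solve a LASSO problem.

Let $\mathcal C(p,T,\kappa,\tau)$ be the least $Q$ for which some randomized algorithm, using at most $Q$ calls, returns a $(T,\tau)$-KKT point with probability at least $1/2$ on every loss satisfying Assumption 2.1. The algorithm knows all four parameters and has unlimited computing power.

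### 2.3 The hard loss functions

Fix $\kappa>1$ and $\tau\in(0,1]$. The construction depends on a real number $\delta>0$, integers $w,r,L\ge1$ and integers $b_1,\dots,b_L\ge2$. Put
$$\vartheta=1-\frac1\kappa,\quad \omega=w\delta(1+\delta),\quad n_l=b_l\cdots b_L,\quad n_{L+1}=1,\quad \Lambda=\sum_{l=1}^Lb_ln_l,\quad q=\Big\lfloor\frac p{r+L}\Big\rfloor .$$
We require
$$w(r+L)\le T,\qquad q\ge2T,\qquad \kappa\ge324\,w\omega\Lambda,\qquad \tau(1+\vartheta\delta)>1.\tag{2.2}$$

**The forest.** Take $r$ rooted trees of depth $L$, in which every node of depth $l-1$ has $b_l$ children. Number the nodes $1,\dots,N$, one tree after another. Within a tree, list the non-root nodes in depth-first preorder and list the root last. Then $rn_1\le N\le2rn_1$.

A node $x$ of depth $|x|=l$ has a *weight* $g_l$ and an *amplitude* $R_l$, given by
$$g_0=5\omega n_1,\quad R_0=18\omega n_1,\qquad g_l=\omega\Big(1+\frac{n_l^2}\Lambda\Big),\quad R_l=8\omega n_l\quad(1\le l\le L).$$

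**The states.** A *state* is a set of nodes $S=Z\cup Y$, where $Z$ is any set of roots and $Y$ is as follows.

- If $Z$ contains all roots, then $Y=\emptyset$, and $S$ is called *terminal*.
- Otherwise, call the first tree whose root is not in $Z$ the *open tree*. Then $Y$ is either empty or a *path*, consisting of a non-root node $y$ of the open tree and its non-root ancestors. We call $y$ the endpoint.

A non-terminal state has a *pointer* $\pi(S)$. It is $y+1$ if $Y\neq\emptyset$, and the first node of the open tree if $Y=\emptyset$.

The *value* of a state is $v(S)=g_0|Z|+v_Y$. Here $v_Y$ is the total weight of the nodes of the open tree numbered at most $y$, and $v_\emptyset=0$.

**The words.** Fix $r+L$ disjoint blocks of $q$ coordinates, one for each root and one for each depth $1,\dots,L$. Assign to every node $x$ a *word* $W_x$, which is a $w$-element subset of the corresponding block. The nodes of any one state have disjoint words. Define
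$$u^S=\sum_{x\in S}R_{|x|}\mathbf 1_{W_x}+\delta\mathbf 1_{W_{\pi(S)}},\qquad h_S(z)=v(S)-\langle u^S,z\rangle,\qquad h=\max_Sh_S,$$
omitting the pointer term for the terminal state.

**The loss.** Let
$$D=\Big\{z\in[0,1+\delta]^p:\ \sum_j(1-z_j)_+\le T\Big\}$$
and
$$F(\beta)=\frac1{2\kappa}\|\beta-\mathbf 1\|^2+\vartheta\max_{z\in D}\Big\{\langle z,\mathbf 1-\beta\rangle-\frac12\|z\|^2-h(z)\Big\}.\tag{2.3}$$

All sparse restricted minimizers of this loss are explicit. For a set of nodes $U$, let $S(U)$ be the following state. Take all roots in $U$. If there is an open tree, add the path in it that lies in $U$ and has the largest endpoint, or the empty path if there is none.

**Lemma 2.1.** *Under (2.2), the following hold for every choice of words.*

1. *$F$ satisfies Assumption 2.1.*
2. *Let $|\mathcal A|\le T$, $U=\{x:W_x\subseteq\mathcal A\}$ and $u=u^{S(U)}$. Then $\beta=\beta(\mathcal A)$ and $d=d(\beta)$ satisfy*
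$$\beta_j=1+\vartheta u_j\quad(j\in\mathcal A),\qquad d_j=1+\vartheta u_j\quad(j\notin\mathcal A).$$
3. *The support of every $(T,\tau)$-KKT point contains $W_N$.*

*Proof.* See Appendix A.1.

**Remark 2.1.** One can read $z$ as a vector of prices. The set $D$ keeps all but $2T$ prices above $1/2$. A state that contains an expensive word does not affect $h$, so an algorithm learns new words only through pointers. The amplitudes must be large for this to work, but strong convexity forces the loss to fall by about $R^2/\kappa$ whenever a coefficient of size $R$ is discarded. For fixed $\tau$, a single level therefore gives only about $\sqrt\kappa$ steps. In a deeper tree the large coefficients change rarely, which gives about $\kappa$ steps. The roots accumulate and supply the factor $T$.

## 3 Complexity Analysis

For $\tau\in(0,1)$ we write
$$\rho=\frac{\kappa\tau^2}{1-\tau}.$$
We begin with the main lower bound. Its parameter $w$ trades the dimension against the number of calls.

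**Theorem 3.1.** *Let $\kappa\ge2$ and $\tau\in(0,1)$, and let $w\ge1$ be an integer. Suppose that*
$$\rho\ge48000\,w^2,\qquad T\ge2w(2+\log_2\log_2\rho),\qquad p\ge4T^2(\rho T)^{2/w}.$$
*For every randomized algorithm making fewer than $10^{-5}\rho T/w^3$ calls, there is a loss satisfying Assumption 2.1 on which it returns a $(T,\tau)$-KKT point with probability less than $10^{-8}$.*

*Proof.* See Appendix A.2.

**Remark 3.1.** The choice $w=1$ gives $\Omega(\rho T)$ in dimension $4\rho^2T^4$. When the first two conditions allow $w=\lceil\log_2(\rho T)\rceil$, dimension $16T^2$ is enough, at the cost of a factor $w^3$. We have not optimized the constants.

To show that Theorem 3.1 is tight, we bound the stopping time of SDARL. The proof charges iterations to the coordinates of the output according to their size. Related arguments appear in Zhang (2011), Bouchot et al. (2016) and Shen and Li (2017).

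**Theorem 3.2.** *Let Assumption 2.1 hold, and let $\underline\tau$ be the largest number among $\nu,\nu^2,\dots$ that is at most $1-\sigma$. From any $\beta^0$, SDARL changes its active set at most $2\kappa T/(\sigma\underline\tau)$ times and returns a $(T,\underline\tau)$-KKT point.*

*Proof.* See Appendix A.3.

**Corollary 3.1.** *Let $\kappa\ge2$, $1/2<\tau<1$, $\rho\ge48000$, $T\ge4+2\log_2\log_2\rho$ and $p\ge4\rho^2T^4$. Then*
$$2\cdot10^{-6}\,\frac{\kappa T}{1-\tau}\ \le\ \mathcal C(p,T,\kappa,\tau)\ \le\ 14\,\frac{\kappa T}{1-\tau}.$$
*The upper bound is achieved by SDARL with $\nu=1-\sigma=\tau$.*

*Proof.* See Appendix A.3.

**Remark 3.2.** The experiments of Li et al. (2021) use $\nu=0.9$ and $\sigma=0.1$, which is the case $\tau=0.9$. In the worst case, momentum, Newton steps, larger working sets and convex relaxations save at most a constant factor in the number of calls.

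The loss values also decrease slowly along the hard path.

**Theorem 3.3.** *Let $\sigma\in(0,1/2)$ and $\nu=\tau=1-\sigma$, and assume the conditions of Corollary 3.1. There is a loss satisfying Assumption 2.1 on which SDARL, started at $\beta^0=0$, returns a vector $\beta^*$ with $T$ nonzero entries such that*
$$F(\beta^k)-F(\beta^*)\ge\tfrac12\big[F(\beta^1)-F(\beta^*)\big]>0\qquad\text{for }1\le k\le10^{-7}\kappa T/\sigma .$$

*Proof.* See Appendix A.4.

**Remark 3.3.** For $K=T$, the factor in (1.3) therefore cannot be replaced by $1-o(\sigma/(\kappa K))$. Inequality (1.3) makes no assumption on $\nabla F(\beta^*)$, and this gradient is not small in our example.

The next result covers sparsity levels too small for Theorem 3.1.

**Theorem 3.4.** *For every $T\ge2$ there are constants $c_T,\rho_T>0$ such that*
$$\mathcal C(p,T,\kappa,\tau)\ge c_T\,\rho^{\,1-2^{1-T}}$$
*whenever $\kappa\ge2$, $\tau\in(0,1)$, $\rho\ge\rho_T$ and $p\ge\rho^2T^2$.*

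*Proof.* See Appendix A.5.

Finally, we consider the limits in which $\kappa T/(1-\tau)$ is unbounded. We compare (2.1) with the KKT system of the penalized problem (1.1), from which SDARL is derived. That system asks for a set $\mathcal A$ of any size such that
$$\beta=\beta(\mathcal A),\qquad |\beta_i|\ge\sqrt{2\lambda\tau}\ \ (i\in\mathcal A),\qquad \tau|d_j(\beta)|\le\sqrt{2\lambda\tau}\ \ (j\notin\mathcal A).\tag{3.1}$$

**Theorem 3.5.** *Let $T\ge2$, and suppose that $E:=\big(p/(5T)\big)^{\lfloor T/2\rfloor/2}\ge6$.*

1. *For every $\kappa>1$, we have $\mathcal C(p,T,\kappa,1)\ge E/2$.*
2. *For $\tau\in(0,1)$, $\kappa\ge2$ and $\rho\ge729E^2$, we have $\mathcal C(p,T,\kappa,\tau)\ge E/2$.*
3. *For all $\kappa\ge1$, $\lambda>0$ and $\tau\in(0,1)$, system (3.1) can be solved with at most $1+p/(1-\tau)$ calls.*

*Proof.* See Appendix A.6.

**Remark 3.4.** Take $p=10T$, fix $\tau<1$ and leave $\kappa$ unrestricted. Prescribing $\lambda$ then costs $O(p)$ calls, whereas prescribing $T$ costs $2^{\Omega(p)}$. Part 3 is the usual forward-backward potential argument, as in Zhang (2008), and is included only for this comparison.

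**Remark 3.5.** A best $T$-sparse vector satisfies (2.1) for all $\tau<1$ (Beck and Eldar, 2013, Theorem 2.2), and hence for $\tau=1$. So $\binom pT\le(ep/T)^T$ calls always suffice, and for $p\ge10T$ parts 1 and 2 are optimal up to the constant in the exponent. For $\tau>1$ a solution need not exist, as $F(\beta)=\frac12\|\beta-\mathbf 1\|^2$ shows.

## 4 An illustrative example

The following values are computed exactly from Section 2.3. Take $T=4$, $p=72$, $\tau=0.9$, $w=\delta=1$ and $r=L=b_1=b_2=2$. Then $\omega=2$, $\Lambda=12$ and $N=14$, and (2.2) holds with $\kappa=7776$. The weights and amplitudes are
$$(g_0,g_1,g_2)=(40,14/3,8/3),\qquad (R_0,R_1,R_2)=(144,64,32).$$
The roots are nodes 7 and 14. Choose distinct words outside $[4]$. By Appendix A.4, SDARL with $\beta^0=0$, $\nu=0.9$ and $\sigma=0.1$ visits the following states.

| Iteration | State | Value | Pointer |
|---|---|---|---|
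| 1 | $\{1\}$ | $14/3$ | 2 |
| 2 | $\{1,2\}$ | $22/3$ | 3 |
| 3 | $\{1,3\}$ | $10$ | 4 |
| 4 | $\{4\}$ | $44/3$ | 5 |
| 5 | $\{4,5\}$ | $52/3$ | 6 |
| 6 | $\{4,6\}$ | $20$ | 7 |
| 7 | $\{7\}$ | $40$ | 8 |
| 8 | $\{7,8\}$ | $134/3$ | 9 |
| $\vdots$ | $\vdots$ | $\vdots$ | $\vdots$ |
| 14 | $\{7,14\}$ | $80$ | none |

In every row but the last, some active coefficient equals 1, while the pointer coordinate has $d_j=1+\vartheta>1/\tau$. The pointer therefore enters. The next refit reduces to 1 the coefficients of the nodes that it supersedes, so there is again a coordinate to discard.

## 5 Conclusion

Finding a sparse KKT point of a smooth strongly convex loss takes $\Theta(\kappa T/(1-\tau))$ convex subproblems in the range of Corollary 3.1, and SDARL attains this order.

Three cases remain open. As $\tau\to0$, our lower and upper bounds differ by a factor $\tau^2$. For constant $T$, we do not know whether the exponent in Theorem 3.4 is optimal. Finally, our hard losses are piecewise quadratic, so the results do not exclude faster methods that exploit the explicit form of a least squares or logistic loss.

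## Appendix

### A.1 Proof of Lemma 2.1

We first record some estimates. Let $1\le l\le L$. The proper descendants of a node of depth $l-1$ have total weight
$$\sum_{j=l}^L\frac{n_l}{n_{j+1}}g_j=\omega n_l\sum_{j=l}^L\Big(\frac1{n_{j+1}}+\frac{b_jn_j}\Lambda\Big)\le3\omega n_l.\tag{A.1}$$
In particular, $0\le v_Y\le3\omega n_1$ for every path $Y$. From $n_{j+1}\le n_j/2$, $\Lambda\ge2n_1$ and (2.2), we get
$$\frac{2w}\kappa\sum_{j=l}^LR_j^2\le\frac{512\,w\omega^2n_l^2}{3\kappa}\le\frac{\omega n_l^2}\Lambda,\qquad \frac{2w}\kappa R_0^2\le\frac{2\omega n_1^2}\Lambda\le\omega n_1.\tag{A.2}$$
Also, every amplitude lies in $[\delta,\kappa]$.

For $z\in D$, the pointer term $\delta z(W_{\pi(S)})$ lies in $[0,\omega]$. Hence any two states satisfy
$$h_S(z)-h_{S'}(z)\ge v(S)-v(S')-\omega-\sum_{x\in S\setminus S'}R_{|x|}z(W_x)+\sum_{x\in S'\setminus S}R_{|x|}z(W_x).\tag{A.3}$$

**Lemma A.1.** *Let $z\in D$, and let $U$ be a set of nodes with $z(W_x)\ge1/2$ for all $x\notin U$. Then $h(z)=\max_{S\subseteq U}h_S(z)$.*

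*Proof.* Let $S'=Z'\cup Y'$ be a state not contained in $U$. We find a state $S\subseteq S'\cap U$ with $h_S(z)\ge h_{S'}(z)$.

Suppose first that $Z'\subseteq U$. Let $x$ be the shallowest node of $Y'\setminus U$, and let $l=|x|$. Form $S$ by deleting $x$ and its descendants from $S'$. Every node counted in $v(S')-v(S)$ is a proper descendant of the parent of $x$. By (A.1) and (A.3),
$$h_S(z)-h_{S'}(z)\ge-3\omega n_l-\omega+4\omega n_l\ge0.$$

Otherwise, let $a=|Z'\setminus U|\ge1$ and take $S=Z'\cap U$. Then
$$h_S(z)-h_{S'}(z)\ge-5a\omega n_1-3\omega n_1-\omega+9a\omega n_1\ge0.\qquad\square$$

*Proof of part 1.* The maximum in (2.3) is the conjugate of a closed 1-strongly convex function, evaluated at $\mathbf 1-\beta$. It is therefore convex in $\beta$. Its maximizer $z(\beta)$ is unique and 1-Lipschitz, and its gradient is $-z(\beta)$. Since $1/\kappa+\vartheta=1$, Assumption 2.1 follows, and
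$$d(\beta)=\kappa^{-1}(\mathbf 1-\beta)+\vartheta z(\beta).\tag{A.4}$$

*Proof of part 2.* Write $S=S(U)=Z\cup Y$. Define $\beta=(\mathbf 1+\vartheta u)|_{\mathcal A}$ and $z=\mathbf 1-\beta+u$, so that
$$z_j=u_j/\kappa\quad(j\in\mathcal A),\qquad z_j=1+u_j\quad(j\notin\mathcal A).$$
We have $0\le u_j\le\kappa+\delta$ on $\mathcal A$ and $u_j\in\{0,\delta\}$ off $\mathcal A$. Since $|\mathcal A|\le T$, it follows that $z\in D$.

We claim that $h(z)=h_S(z)$. Every node $x\notin U$ has $z(W_x)\ge1$. By Lemma A.1, it suffices to compare $S$ with the other states $S'=Z'\cup Y'\subseteq U$. Note that $Z'\subseteq Z$, and that for $x\in S$,
$$R_{|x|}z(W_x)\le R_{|x|}\,\frac{w(R_{|x|}+\delta)}\kappa\le\frac{2w}\kappa R_{|x|}^2 .$$

Suppose that $Z'=Z$. Then $Y'$ is empty or ends before $Y$ in the same tree. Let $x$ be the shallowest node of $Y\setminus Y'$, and let $l=|x|$. In preorder, all nodes from $x$ to the endpoint of $Y$ belong to the subtree of $x$. As $x\notin Y'$, the path $Y'$ is empty or ends before $x$. Thus $v(S)-v(S')\ge g_l$, and (A.2) and (A.3) give
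$$h_S(z)-h_{S'}(z)\ge g_l-\omega-\omega n_l^2/\Lambda=0.$$

Suppose instead that $a=|Z\setminus Z'|\ge1$. By (A.2), the roots in $S\setminus S'$ contribute at most $a\omega n_1$ to the first sum in (A.3), and $Y$ contributes at most $\omega n_1/2$. Hence
$$h_S(z)-h_{S'}(z)\ge5a\omega n_1-3\omega n_1-\omega-a\omega n_1-\frac{\omega n_1}2\ge\omega\Big(\frac{n_1}2-1\Big)\ge0.$$
This proves the claim.

By its definition, $z$ maximizes $\langle z',\mathbf 1-\beta\rangle-\frac12\|z'\|^2-h_S(z')$ over all $z'\in\mathbb R^p$. Since $h\ge h_S$ with equality at $z\in D$, we get $z=z(\beta)$. Now (A.4) gives $d_j=0$ on $\mathcal A$ and $d_j=1+\vartheta u_j$ off $\mathcal A$. In particular, $\beta=\beta(\mathcal A)$.

*Proof of part 3.* We first show that, for any set of nodes $U$,
$$\pi(S(U))\notin U\quad\text{if }S(U)\text{ is not terminal}.\tag{A.5}$$
If the pointer is the root of the open tree, this holds by definition. Otherwise, all its non-root proper ancestors lie in the path $Y$ of $S(U)$. If it belonged to $U$, there would be a path in $U$ with a larger endpoint, contrary to the choice of $Y$.

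Now let $\beta$ satisfy (2.1) with the set $\mathcal A$. Then $\beta=\beta(\mathcal A)$, so part 2 applies and $\operatorname{supp}(\beta)=\mathcal A$. Suppose that $S(U)$ is not terminal. By (A.5), some $j\notin\mathcal A$ has $u_j=\delta$. The state has at most $r-1+L$ nodes, so $u$ has at most $w(r+L)\le T$ nonzero entries. One of these lies outside $\mathcal A$, so some $i\in\mathcal A$ has $u_i=0$. Then
$$\beta_i=1<\tau(1+\vartheta\delta)=\tau d_j,$$
which contradicts (2.1). Hence $S(U)$ is terminal, and $W_N\subseteq\mathcal A$. $\square$

### A.2 Proof of Theorem 3.1

The proof rests on the following lemma.

**Lemma A.2.** *Assume (2.2). For every randomized algorithm making fewer than $N$ calls, there is a choice of words for which it returns a $(T,\tau)$-KKT point of (2.3) with probability at most $N^2(2T/q)^w$.*

*Proof.* Choose the words independently and uniformly. By averaging, it suffices to bound the success probability of a deterministic algorithm. We may assume that it makes exactly $N-1$ calls, and we define it arbitrarily on inconsistent transcripts.

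Put $\varepsilon=(2T/q)^w$. A fixed $z\in D$ is nonnegative and has at most $2T$ coordinates that are at most $1/2$. Therefore
$$\Pr\big[z(W_x)\le1/2\big]\le\binom{2T}w\Big/\binom qw\le\varepsilon.\tag{A.6}$$

*Step 1: the dual form of a query.* Let $F_f$ denote (2.3) with $h$ replaced by a convex piecewise affine function $f$. For a query $\psi$, define
$$\Gamma_\psi(z)=\min_\beta\Big\{\psi(\beta)+\frac1{2\kappa}\|\beta-\mathbf 1\|^2+\vartheta\langle z,\mathbf 1-\beta\rangle\Big\}-\frac\vartheta2\|z\|^2 .$$
This function is finite and strictly concave, and it does not depend on $f$.

Let $\beta$ minimize $F_f+\psi$, and let $z$ be the maximizer in the definition of $F_f(\beta)$. By (A.4) and the optimality condition $-\nabla F_f(\beta)\in\partial\psi(\beta)$, the point $\beta$ attains the minimum in $\Gamma_\psi(z)$. Hence, for all $z'\in D$,
$$\Gamma_\psi(z)-\vartheta f(z)=F_f(\beta)+\psi(\beta)\ge\Gamma_\psi(z')-\vartheta f(z').$$
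So $z$ is the unique maximizer of $\Gamma_\psi-\vartheta f$ on $D$. We denote it by $z[\psi,f]$.

*Step 2: a truncated run.* For $1\le t<N$, let
$$h^t=\max_{S\subseteq[t-1]}h_S.$$
A state contained in $[t-1]$ has pointer at most $t$. Indeed, its pointer is 1, or follows its endpoint, or follows one of its roots. So $h^t$ depends only on $W_1,\dots,W_t$, and $W_t$ occurs only in pointer terms $-\delta z(W_t)$. Let $\bar h^t$ be obtained by replacing those terms with the constant $-\delta/2$. It depends only on $W_1,\dots,W_{t-1}$.

Run the algorithm, answering its $t$-th query $\psi_t$ with the loss $F_{h^t}$. By induction, $\psi_t$ depends only on $W_1,\dots,W_{t-1}$. Put
$$z^t=z[\psi_t,h^t],\qquad \bar z^t=z[\psi_t,\bar h^t].$$
Then $\bar z^t$ is independent of $W_t$, and $z^t$ is independent of $W_x$ for each $x>t$. The output is independent of $W_N$.

Let $\mathcal G$ be the event that, for every $t<N$,
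$$\bar z^t(W_t)>1/2\qquad\text{and}\qquad z^t(W_x)>1/2\ \text{ for all }x>t,$$
and that the output is not a $T$-sparse vector whose support contains $W_N$. The last requirement fails with probability at most $\varepsilon$. By (A.6),
$$\Pr[\mathcal G^c]\le\varepsilon\Big(1+\sum_{t=1}^{N-1}(N-t+1)\Big)\le N^2\varepsilon .$$

*Step 3: on $\mathcal G$, we also have $z^t(W_t)>1/2$.* Suppose that $z^t(W_t)\le1/2<\bar z^t(W_t)$. Then $h^t(z^t)\ge\bar h^t(z^t)$ and $h^t(\bar z^t)\le\bar h^t(\bar z^t)$. With $\Gamma=\Gamma_{\psi_t}$,
$$(\Gamma-\vartheta h^t)(z^t)\le(\Gamma-\vartheta\bar h^t)(z^t)\le(\Gamma-\vartheta\bar h^t)(\bar z^t)\le(\Gamma-\vartheta h^t)(\bar z^t).$$
Uniqueness of the maximizer gives $z^t=\bar z^t$, a contradiction.

*Step 4: on $\mathcal G$, the truncated run is the true run.* Let $\beta$ be the point returned for the $t$-th query. For $\beta'$ near $\beta$, let $z'$ be the maximizer in the definition of $F_{h^t}(\beta')$. By continuity and Step 3, $z'(W_x)>1/2$ for all $x\ge t$. Lemma A.1 with $U=[t-1]$ gives $h(z')=h^t(z')$. Since $h\ge h^t$, it follows that $F(\beta')=F_{h^t}(\beta')$.

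Thus the two losses have the same germ at $\beta$, and by convexity $\beta$ also minimizes $F+\psi_t$. Every answer is therefore the true answer for $F$. By part 3 of Lemma 2.1, the algorithm fails on $\mathcal G$. $\square$

For $\kappa\ge2$ and $\tau<1$ we always take $\delta=3(1-\tau)/\tau$. Then
$$\tau(1+\vartheta\delta)\ge\tau+\tfrac32(1-\tau)>1,\qquad \delta(1+\delta)\le9\kappa/\rho.$$
So the last two conditions of (2.2) hold whenever
$$2916\,w^2\Lambda\le\rho.\tag{A.7}$$

*Proof of Theorem 3.1.* Put $X=\rho/(24000w^2)\ge2$. Define
$$c_l=2^{2^{l-1}+1},\qquad P_l=c_1\cdots c_l=2^{2^l+l-1},\qquad P_0=1.$$
Let $L\ge1$ be the largest integer with $2P_{L-1}\le X$. Take $b_l=c_l$ for $l<L$, and $b_L=\lfloor X/P_{L-1}\rfloor$. Then
$$2\le b_L<2c_L,\qquad X/2\le n_1\le X,\qquad L\le1+\log_2\log_2\rho .$$
Since $b_ln_l=n_1b_l/P_{l-1}$ and $c_l/P_{l-1}=2^{3-l}$,
$$\Lambda\le n_1\Big(\sum_{l=1}^{L-1}2^{3-l}+2^{4-L}\Big)=8n_1\le8X.$$
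This gives (A.7).

Take $r=\lfloor T/w\rfloor-L$. The assumption on $T$ gives $r\ge T/(2w)$. Also $w(r+L)\le T$ and $q\ge p/(2T)\ge2T$, so (2.2) holds. Moreover,
$$\frac{\rho T}{96000\,w^3}\le rn_1\le N\le2rn_1\le\frac{\rho T}{12000}.$$
Lemma A.2 bounds the success probability by
$$N^2(4T^2/p)^w\le N^2/(\rho T)^2<10^{-8}.\qquad\square$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.1

We first repeat the acceptance estimate of Li et al. (2021). For a trial step $s$, let $I$ and $O$ be the sets of entering and leaving indices. Then $|I|=|O|$ and $\|\beta^k_O\|\le s\|d^k_I\|$. By smoothness, the trial point changes the loss by at most
$$-s\|d_I^k\|^2+\tfrac12\big(s^2\|d_I^k\|^2+\|\beta^k_O\|^2\big)\le-s(1-s)\|d^k_I\|^2 .$$
Thus every $s\le1-\sigma$ is accepted, and $\tau^k\ge\underline\tau$.

Put $\theta_k=\|d^k\|_\infty$. If $\mathcal A^k\ne\mathcal A^{k-1}$, the tie rule implies $\theta_k>0$, and some entering index has $|d_j^k|=\theta_k$. Therefore
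$$F(\beta^k)-F(\beta^{k+1})\ge\sigma\underline\tau\,\theta_k^2>0.\tag{A.8}$$
There are finitely many active sets, so the algorithm stops after some number $J$ of changes. Its output $\hat\beta=\beta^{J+1}$ satisfies (2.1) with step $\tau^{J+1}\ge\underline\tau$.

The vector $d^k$ vanishes on $\mathcal A^{k-1}$, and $\beta^k$ vanishes off it. Strong convexity therefore gives
$$F(\beta^k)-F(\hat\beta)\le\langle d^k,\hat\beta-\beta^k\rangle-\frac{\|\hat\beta-\beta^k\|^2}{2\kappa}\le G(\theta_k),$$
where
$$G(\theta)=\sum_i\Big(\theta|\hat\beta_i|-\frac{\hat\beta_i^2}{2\kappa}\Big)_+ .$$
Fix $\theta>0$. If some $k\le J$ has $\theta_k\le\theta$, sum (A.8) from the first such $k$ onward and use that $G$ is nondecreasing. In all cases,
$$\sigma\underline\tau\sum_{k\le J:\ \theta_k\le\theta}\theta_k^2\le G(\theta).$$
Integrate this against $2\theta^{-3}\,d\theta$ over $(0,\infty)$. The left side becomes $\sigma\underline\tau J$. On the right, a coordinate with $|\hat\beta_i|=b>0$ contributes
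$$\int_{b/(2\kappa)}^\infty\Big(\theta b-\frac{b^2}{2\kappa}\Big)\frac{2\,d\theta}{\theta^3}=4\kappa-2\kappa=2\kappa .$$
Hence $\sigma\underline\tau J\le2\kappa T$, which proves Theorem 3.2.

For the corollary, take $\nu=1-\sigma=\tau$. Then $\underline\tau=\tau$ and $J\le4\kappa T/(1-\tau)$. Step 0 uses one call, and each of the $J+1$ iterations uses at most three. The total is at most
$$4+\frac{12\kappa T}{1-\tau}\le\frac{14\kappa T}{1-\tau}.$$
The lower bound is Theorem 3.1 with $w=1$, since $\tau^2>1/4$. $\square$

### A.4 Proof of Theorem 3.3

Use the parameters of Appendix A.2 with $w=1$. Since $q\ge N+T$, we can choose the words to be distinct singletons outside $[T]$. The description of the run below uses only this choice, (2.2) and $\nu=1-\sigma=\tau$.

Put $S_k=S([k])$. The definitions give the following facts.

- For $k<N$, we have $\pi(S_k)=k+1$ and $S_{k+1}\subseteq S_k\cup\{k+1\}$.
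- If $S_k\subseteq U\subseteq[k]$, then $S(U)=S_k$.

Let $U_k=\{x:W_x\subseteq\mathcal A^{k-1}\}$. We show by induction that $S_k\subseteq U_k\subseteq[k]$ for $1\le k\le N$. Lemma 2.1 with $\mathcal A=\emptyset$ gives $d(0)=\mathbf 1+\vartheta\delta\mathbf 1_{W_1}$. So $\mathcal A^0=W_1\cup[T-1]$, which settles $k=1$.

Assume the claim for some $k<N$. By Lemma 2.1, all active coefficients are at least 1, and those outside the words of $S_k$ equal 1. There is such a coefficient because $|S_k|<T$. Since $\tau^k\in\{\tau,1\}$, the inactive entries of $\tau^kd^k$ are at most 1, except at $W_{k+1}$, where the entry exceeds 1. By the tie rule, $W_{k+1}$ replaces one coordinate with coefficient 1, and nothing else changes. This proves the claim for $k+1$. At $k=N$ there is no pointer, so SDARL stops and returns $\beta^*=\beta^N$.

Substituting the vectors $\beta$ and $z$ of Appendix A.1 into (2.3) gives, for $1\le k<N$,
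$$F(\beta^k)=\frac{p-T}2+\vartheta\Big(\eta+\frac1{2\kappa}\sum_{x\in S_k}R_{|x|}^2-v(S_k)\Big),\qquad \eta=\delta+\frac{\delta^2}2 .$$
For $k=N$, the same formula holds without $\eta$. By (A.2), we have $\gamma:=g_0-R_0^2/(2\kappa)>0$ and $R_1^2/(2\kappa)\le g_1$. Hence
$$F(\beta^1)-F(\beta^*)\le\vartheta(\eta+r\gamma).$$

Let $i=\lfloor r/2\rfloor$ and $k_0=iN/r$. The state $S_{k_0}$ consists of the first $i$ roots, so
$$F(\beta^{k_0})-F(\beta^*)=\vartheta\big(\eta+(r-i)\gamma\big)\ge\tfrac12\vartheta(\eta+r\gamma).$$
The loss decreases along the run, so the stated inequality holds for all $k\le k_0$. Finally, $r\ge2$ and $\rho\ge\kappa/(4\sigma)$ give $k_0\ge N/3\ge10^{-7}\kappa T/\sigma$. $\square$

### A.5 Proof of Theorem 3.4

Take $w=r=1$, $L=T-1$ and
$$B=\Big\lfloor\Big(\frac\rho{3000\,T}\Big)^{2^{-L}}\Big\rfloor,\qquad b_l=B^{2^{l-1}} .$$
Choose $\rho_T$ so that $B\ge2$. Then $n_l=B^{2^L-2^{l-1}}$ and $\Lambda=LB^{2^L}\le\rho/3000$, so (A.7) holds. Also $q\ge p/(2T)\ge2T$. Thus (2.2) holds.

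We have $N\ge n_1=B^{2^L-1}\ge c_T\rho^{1-2^{-L}}$ for a constant $c_T>0$. We also have $N\le2n_1\le\rho/3000$, so $N^2(2T/q)\le4N^2T^2/p<1/2$. Lemma A.2 gives $\mathcal C\ge N$. $\square$

### A.6 Proof of Theorem 3.5

Take $r=L=1$, $w=\lfloor T/2\rfloor$ and $b_1=\lceil E/2\rceil-1\ge2$. Then
$$N=\lceil E/2\rceil\le2E/3,\qquad \Lambda=b_1^2\le E^2/4,\qquad q=\lfloor p/2\rfloor\ge2p/5\ge2T .$$
It follows that $N^2(2T/q)^w\le N^2/E^2\le4/9$. By Lemma A.2, parts 1 and 2 follow once the last two conditions of (2.2) are checked.

For part 1, these conditions hold for every sufficiently small $\delta>0$, since $\tau=1$ and $\vartheta>0$. For part 2, the assumption $\rho\ge729E^2$ gives (A.7).

For part 3, start from $\mathcal A=[p]$ and consider the potential
$$\Phi(\mathcal A)=F(\beta(\mathcal A))+\lambda|\mathcal A|.$$
While (3.1) fails, make one of the following moves and refit with one call.

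- Remove an index $i\in\mathcal A$ with $|\beta_i|<\sqrt{2\lambda\tau}$. The loss rises by at most $\beta_i^2/2<\lambda\tau$.
- Add an index $j\notin\mathcal A$ with $\tau|d_j|>\sqrt{2\lambda\tau}$. The loss falls by at least $d_j^2/2>\lambda/\tau$.

Each move lowers $\Phi$ by more than $\lambda(1-\tau)$. The potential starts at $\min F+\lambda p$ and never falls below $\min F$. So there are at most $p/(1-\tau)$ moves. $\square$

## References

Alcantara, J. H. and C.-p. Lee (2022). Accelerated projected gradient algorithms for sparsity constrained optimization problems. *Advances in Neural Information Processing Systems* 35.

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *The Annals of Probability* 11(2), 403–413.

Axiotis, K. and M. Sviridenko (2022). Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *International Conference on Machine Learning*. arXiv:2204.08274.

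Beck, A. and Y. C. Eldar (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization* 23(3), 1480–1509. Statement numbers follow arXiv:1203.4580.

Blumensath, T. and M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis* 27(3), 265–274.

Bouchot, J.-L., S. Foucart, and P. Hitczenko (2016). Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis* 41(2), 412–435.

Carmon, Y., J. C. Duchi, O. Hinder, and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184, 71–120.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis* 49(6), 2543–2563.

Hollender, A. and M. Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

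Huang, J., Y. Jiao, Y. Liu, and X. Lu (2018). A constructive approach to $L_0$ penalized regression. *Journal of Machine Learning Research* 19(1), 403–439.

Li, P., Y. Jiao, X. Lu, and L. Kang (2021). A data-driven line search rule for support recovery in high-dimensional data analysis. arXiv:2111.10806.

Lin, H., V. Mirrokni, and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H. and R. F. Barber (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference* 9(4), 899–933.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24(2), 227–234.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Shen, J. and P. Li (2017). On the iteration complexity of support recovery via hard thresholding pursuit. *International Conference on Machine Learning*, 3115–3124.

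Taylor, A. B., J. M. Hendrickx, and F. Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 307–345.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization* 3(1), 60–80.

Woodworth, B. and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29.

Yuan, X.-T., P. Li, and T. Zhang (2018). Gradient hard thresholding pursuit. *Journal of Machine Learning Research* 18, 1–43.

Zhang, T. (2008). Adaptive forward-backward greedy algorithm for sparse learning with linear models. *Advances in Neural Information Processing Systems* 21, 1921–1928.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory* 57(9), 6215–6221.
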